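# Query complexity of black-box training of a PDE-based neural network under Gaussian inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many noisy evaluations of the population squared risk are needed to train Honda's PDE-based neural network. The activation is the sigmoid, the weights lie in a fixed $L_2$ ball, the diffusion coefficient is $\nu\in(0,1]$, the input is standard Gaussian, and the label has second moment at most one. For small $\varepsilon$ and the worst input dimension, $\exp(\Theta((\nu\varepsilon^4)^{-1/9}))$ evaluations are necessary and sufficient to reach excess risk $\varepsilon$. If the network itself generates the labels, the number is $\exp(\Theta((\nu\varepsilon^2)^{-1/9}))$. The lower bounds hold for every adaptive method, including Bayesian optimization. Without diffusion, general labels require at least $\exp(c\varepsilon^{-4/5})$ evaluations.**

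***Index Terms*—partial differential equation, Bayesian optimization, neural network, query complexity.**

## I. Introduction

Honda [1] studied regression with a neural network whose hidden state solves a nonlinear diffusion equation [2]. As in earlier work on ODE-based networks [3], the weights are trained by Bayesian optimization, which uses only values of the loss. The theory in [1] concerns learnability and leaves open the cost of finding good weights. Its conclusion suggests that other optimizers, such as genetic algorithms and differential evolution, may improve the procedure.

In this paper, we determine how far a change of black-box optimizer can go when the inputs are Gaussian and the evaluations are noisy. We find the logarithm of the optimal number of evaluations up to a constant factor, in the worst case over the input dimension. The result is sharp in both the accuracy and the diffusion coefficient, once the accuracy is fine enough. The lower bound also covers the scheme of [1], in which the output layer is fitted by least squares on a grid.

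The main step is a regularity estimate that depends on the diffusion. Only the square of the hidden kernel is assumed integrable. Nevertheless, outside a few input directions and up to a small error, the network has three derivatives of order $1/d$ in the Gaussian mean, where $d$ is the input dimension.

## II. Terms and notations

### A. General notations

Let $I=(0,1)$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(I)$. We fix a terminal time $T>0$ and a radius $B>0$, and put $\mathcal H_T=(0,T)\times I\times I$. Except in Proposition IV.4, we assume $0<\nu\le1$.

Positive constants $c,C$, and those implicit in $\asymp$ and $\Theta$, depend only on $T$ and $B$. Constants $c_\nu,C_\nu$ may also depend on $\nu$, and so may the thresholds meant by "small" and "large".

Let $S_t$ be the Dirichlet heat semigroup on $I$. Thus $S_te_j=e^{-\lambda_jt}e_j$, where $e_j=\sqrt2\sin(j\pi x)$ and $\lambda_j=\nu\pi^2j^2$. The sine expansion gives

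$$\|S_ta\|\le\|a\|,\qquad \sup_I|S_ta|\le C(\nu t)^{-1/4}\|a\|,\qquad \|\partial_xS_ta\|\le(\nu t)^{-1/2}\|a\|.\tag{II.1}$$

A function on $I$ is called symmetric or antisymmetric according to its parity under $x\mapsto1-x$.

### B. Gaussian analysis

Let $\gamma_d=\mathcal N(0,I_d)$. We write $\|\cdot\|_p$ for the norm of $L_p(\gamma_d)$ and $(\cdot,\cdot)$ for the inner product of $L_2(\gamma_d)$. Tensors carry the Hilbert–Schmidt norm. The orthonormal Hermite polynomials are $H_\alpha$, and $F_\alpha=(F,H_\alpha)$.

For a function $F(\xi)=\int e^{i\omega\cdot\xi}\,\mathrm d\hat F(\omega)$, where $\hat F$ is a complex measure, we put

$$\|F\|_{\mathcal B}=\int(1+|\omega|)\,\mathrm d|\hat F|(\omega).$$

This norm is rotation invariant and submultiplicative.

## III. Related works

Bull [4] and Scarlett, Bogunovic and Cevher [5] proved lower bounds for Bayesian optimization over balls of reproducing kernel Hilbert spaces. Their hard objectives need not be risks of a given network, so those bounds do not apply to the training problem of [1].

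The closest lower bounds come from learning theory. Shamir [6] and Song, Vempala, Wilmes and Xie [7] showed that oscillating ridge functions are exponentially hard for gradient methods and statistical queries. We use their idea, with a standard argument for almost orthogonal families [9]. Diakonikolas, Kane, Pittas and Zarifis [8] related the cost of correlational queries under Gaussian inputs to polynomial approximation in $L_2$, for classes containing all rotations of a function. Our class is not rotation invariant, and its approximation rate has to be found. Moreover, our upper bound may query only admissible networks.

Zhang, Lee and Jordan [10] learn norm-bounded networks by kernel methods, with bounds that grow rapidly with the depth. Barron [11] and Wu and Long [12] studied approximation of shallow networks by linear spaces. Nakhleh and Nowak [13] recently bounded the metric entropy of deep variation spaces. We know of no earlier matching query bounds for a continuous-depth network.

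Our proofs borrow three further ideas. Lemma V.1 is a smooth form of Kato's inequality [14]. Lemma V.2 follows the semigroup arguments of [15], [16]. Lemma VII.1 uses Barron's passage from cosines to sigmoids [11].

## IV. Our formulation

### A. Overview

For $\xi\in\mathbb R^d$, let $U\xi$ be the step function equal to $\xi_j$ on $((j-1)/d,j/d]$. Then $\|U\xi\|=|\xi|/\sqrt d$. Let $\phi(z)=1/(1+e^{-z})$, and let $\bar\phi=\phi-\frac12$, which is odd. The network of [1] is

$$\begin{cases}u_t-\nu u_{xx}=\phi(z),\qquad z(t,x)=\langle w_1(t,x,\cdot),u(t)+1\rangle,\\ u(0)=U\xi-1,\qquad u=0\ \text{ on }\partial I,\end{cases}$$

with output $h_w(\xi)=\langle w_0,u(T)\rangle$. We use its mild form

$$u(t)=S_t(U\xi-1)+\int_0^tS_{t-s}\,\phi(z(s))\,\mathrm ds.\tag{IV.1}$$

The admissible set is

$$\mathcal W=\{w=(w_0,w_1):\ \|w_0\|\le B,\ \|w_1\|_{L_2(\mathcal H_T)}\le B\}.$$

Put $r(t,x)=\|w_1(t,x,\cdot)\|$ and $\rho(t)=\|r(t,\cdot)\|$, so that $\int_0^T\rho^2\le B^2$. At time $t$, the nonlinearity is $\rho(t)$-Lipschitz in $L_2(I)$. Hence (IV.1) has a unique solution, and

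$$\|u(t)\|\le|\xi|/\sqrt d+1+T.\tag{IV.2}$$

We use Gronwall's inequality in the following form, for bounded $X$ and $q\ge0$:

$$X(t)\le q(t)+C\int_0^t\rho X\,\mathrm ds\quad\Longrightarrow\quad X(t)\le q(t)+C\|q\|_{L_2(0,T)}.\tag{IV.3}$$

### B. Black-box training

Let $\mathcal P_d$ be the set of distributions of $(\xi,y)$ with $\xi\sim\gamma_d$ and $Ey^2\le1$. This models standardized data. Let $\mathcal P_d^*\subset\mathcal P_d$ consist of those with $y=h_{w^*}(\xi)$ for some $w^*\in\mathcal W$. The risk is $J(w)=E|y-h_w(\xi)|^2$.

**Definition IV.1.** *A black-box method chooses queries $w\in\mathcal W$ adaptively, possibly at random. Each is answered by $J(w)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The method is $\varepsilon$-accurate on a set of distributions if, for each of them, its output $\hat w\in\mathcal W$ satisfies $J(\hat w)\le\inf_{\mathcal W}J+\varepsilon$ with probability at least $2/3$.*

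*We denote by $Q(\varepsilon)$ the least number of queries that suffices for $\varepsilon$-accuracy on $\mathcal P_d$ for every $d$. The method may depend on $d$. We define $Q^*(\varepsilon)$ in the same way from $\mathcal P_d^*$.*

This is the observation model of the Gaussian process regression in [1]. Computation between queries is not counted.

The implementation in [1] searches over $w_1$ and fits the output layer by regression. For the lower bound, we therefore allow three types of *extended queries*:

- (a) A pair $w\in\mathcal W$, with value $J(w)$.
- (b) An admissible $w_1$, with value $\inf_{\|w_0\|\le B}J(w_0,w_1)$.
- (c) A linear space $V\subset L_2(\gamma_d)$ of dimension at most $L$, with value $\min_{F\in V}E|y-F(\xi)|^2$.

Here $L\ge1$. An extended method observes noisy values and outputs an extended query, whose value is compared with $\inf_{\mathcal W}J+\varepsilon$. Type (c) covers least squares on $L$ grid values of $u(T)$, for any kernel and any discretization.

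### C. Main results

Put $\Lambda(\delta)=(\nu\delta^4)^{-1/9}$.

**Theorem IV.1.** *For $0<\varepsilon\le\varepsilon_0(T,B,\nu,\sigma)$,*

$$\log Q(\varepsilon)\asymp\nu^{-1/9}\varepsilon^{-4/9},\qquad \log Q^*(\varepsilon)\asymp\nu^{-1/9}\varepsilon^{-2/9}.$$

**Theorem IV.2.** *For small $\varepsilon$ there is $d\asymp\Lambda(\varepsilon)$ such that, for every $\sigma>0$, an extended method that is $\varepsilon$-accurate on $\mathcal P_d$ with $Q$ queries satisfies*

$$L(1+Q/\sigma^2)\ge e^{cd}.$$

*The same holds on $\mathcal P_d^*$ with $d\asymp\Lambda(\sqrt\varepsilon)$. For every $m\ge e^d$, both statements remain true with $\gamma_d$ replaced by the empirical measure of $m$ suitable inputs.*

The proof also determines how many fixed features can replace the hidden layers.

**Theorem IV.3.** *Let $N(\delta)$ be the least $N$ such that, for every $d$, some subspace of $L_2(\gamma_d)$ of dimension at most $N$ is within distance $\delta$ of every $h_w$, $w\in\mathcal W$. For small $\delta$, we have $\log N(\delta)\asymp\Lambda(\delta)$.*

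For $\nu=0$, we read (IV.1) with $S_t$ equal to the identity. The exponent is then strictly larger.

**Proposition IV.4.** *If $\nu=0$, then $\log Q(\varepsilon)\ge c\varepsilon^{-4/5}$ for $0<\varepsilon\le\varepsilon_0(T,B,\sigma)$.*

## V. Approximation by Hermite polynomials

### A. Two Gaussian estimates

Fix a subspace $\mathsf E\subset\mathbb R^d$. In this section, $\nabla$ is the gradient along $\mathsf E$. Let $\mathcal L=\operatorname{tr}\nabla^2-\xi\cdot\nabla$ and $P_t=e^{t\mathcal L}$. For smooth $F$ whose derivatives of positive order are bounded, define the seminorms

$$[F]_1=\|\nabla F\|_\infty+\|\nabla^2F\|_1+\|\mathcal LF\|_1,\qquad [F]_2=\|\nabla^2F\|_\infty+\|\nabla^3F\|_1.$$

The next lemma saves one power of $z$ over the pointwise chain rule.

**Lemma V.1.** *We have $[\phi(z)]_1\le C[z]_1$ and $[\phi(z)]_2\le[z]_2+C[z]_1^2$.*

*Proof.* For $j=2,3$, the function $\Phi_j(s)=\int_{-\infty}^s|\phi^{(j)}|$ is bounded. Gaussian integration by parts gives

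$$E\big[|\phi^{(j)}(z)|\,|\nabla z|^2\big]=E[\nabla\Phi_j(z)\cdot\nabla z]=-E[\Phi_j(z)\mathcal Lz]\le C\|\mathcal Lz\|_1.\tag{V.1}$$

The chain rule gives $\nabla\phi(z)=\phi'\nabla z$ and

$$\nabla^2\phi(z)=\phi'\nabla^2z+\phi''\,\nabla z\otimes\nabla z,\qquad \mathcal L\phi(z)=\phi'\mathcal Lz+\phi''|\nabla z|^2.$$

With (V.1), these prove the first claim. They also give $\|\nabla^2\phi(z)\|_\infty\le\|\nabla^2z\|_\infty+C[z]_1^2$. Finally,

$$|\nabla^3\phi(z)|\le|\nabla^3z|+C\|\nabla z\|_\infty\big(|\nabla^2z|+|\phi'''(z)|\,|\nabla z|^2\big).$$

Take expectations and apply (V.1). $\square$

**Lemma V.2.** *Let $F^{(j)}$ be the part of $F$ of Hermite degree $j$ in the variables of $\mathsf E$. For integers $k\ge2$,*

$$\Big\|\sum_{j>k}F^{(j)}\Big\|_2\le Ck^{-5/4}[F]_2.$$

*Proof.* Put $G=\nabla^2F$. With the variables of $\mathsf E^\perp$ held fixed, Mehler's formula gives

$$\nabla P_tG(\xi)=(e^{2t}-1)^{-1/2}\,E_Z\big[Z\otimes G(e^{-t}\xi+\sqrt{1-e^{-2t}}\,Z)\big],$$

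where $Z$ is standard Gaussian in $\mathsf E$. The coordinates of $Z$ are orthonormal, so Bessel's inequality gives $\|\nabla P_tG\|_\infty\le(2t)^{-1/2}\|G\|_\infty$. Therefore

$$\sum_jj(j-1)(j-2)e^{-(j-2)t}\|F^{(j)}\|_2^2=E[\nabla G\cdot\nabla P_tG]\le(2t)^{-1/2}[F]_2^2.$$

Taking $t=1/k$ yields $\sum_{k<j\le2k}\|F^{(j)}\|_2^2\le Ck^{-5/2}[F]_2^2$. Sum this over $k,2k,4k,\dots$ $\square$

### B. Regularity of the network

By (II.1), diffusion limits the influence of a small set of steep neurons, unless they act just before time $T$. By then, the state depends only weakly on the high frequencies of the input. The next lemma combines these two facts.

**Lemma V.3.** *Let $w\in\mathcal W$ satisfy $r\le R$, where $R\ge1$. Then $h_w$ is $Cd^{-1/2}$-Lipschitz on $\mathbb R^d$. If, in addition, $\lambda_D\ge R^{1/2}$ and $U\mathsf E$ is orthogonal to $e_1,\dots,e_D$, then*

$$[h_w]_2\le C\nu^{-1/4}d^{-1}.$$

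*Proof.* Since $r\le R$, the nonlinearity is a smooth map of $L_2(I)$ whose derivatives are bounded uniformly in time. Hence $u(t)$ is smooth in $\xi$, with bounded derivatives of positive order. Define

$$X_j(t)=\sup_{\|a\|\le1}\,[\langle a,u(t)\rangle]_j\qquad(j=1,2).$$

Then $[z(s,x)]_j\le r(s,x)X_j(s)$. For $\|a\|\le1$, (II.1) gives

$$\int_I|S_{t-s}a|\,r(s,x)\,\mathrm dx\le\rho(s),\qquad \int_I|S_{t-s}a|\,r(s,x)^2\,\mathrm dx\le\frac{C\rho(s)^2}{(\nu(t-s))^{1/4}}.\tag{V.2}$$

The Lipschitz bound follows by applying (IV.3) to the difference of two solutions.

For the second claim, pair (IV.1) with $a$. The first term is affine in $\xi$, and its gradient along $\mathsf E$ has length at most $d^{-1/2}e^{-\lambda_Dt}$. Lemma V.1 and (V.2) give

$$X_1(t)\le2d^{-1/2}e^{-\lambda_Dt}+C\int_0^t\rho X_1\,\mathrm ds.$$

By (IV.3), $X_1(t)\le Cd^{-1/2}(e^{-\lambda_Dt}+\lambda_D^{-1/2})$. In particular,

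$$X_1^2\le C/d\ \text{ on }[0,T],\qquad X_1^2\le C/(dR^{1/2})\ \text{ on }[T/2,T].\tag{V.3}$$

In the same way, $X_2(t)\le q(t)+\int_0^t\rho X_2\,\mathrm ds$, where

$$q(t)=C\nu^{-1/4}\int_0^t(t-s)^{-1/4}\rho(s)^2X_1(s)^2\,\mathrm ds.$$

Since $t^{-1/4}\in L_2(0,T)$, Young's inequality gives $\|q\|_{L_2(0,T)}\le C\nu^{-1/4}/d$.

The part of $q(T)$ with $s\le T/2$ obeys the same bound. For the other part, split at $T-s=R^{-2}$ and use $\rho\le R$ to obtain

$$\int_{T/2}^T(T-s)^{-1/4}\rho^2\,\mathrm ds\le\big(\tfrac43+B^2\big)R^{1/2}.$$

The factor $R^{1/2}$ cancels against (V.3). Thus $q(T)\le C\nu^{-1/4}/d$, and (IV.3) bounds $X_2(T)$ as required. $\square$

### C. A common approximating space

Let $\delta$ be small, and put

$$\Lambda=\Lambda(\delta),\qquad D=\lceil\nu^{-1/2}\delta^{-1/4}\rceil,\qquad k=\max\{2,\lceil\Lambda^{9/5}d^{-4/5}\rceil\}.$$

Choose $\mathsf E$ of codimension $\min(D,d)$ with $U\mathsf E$ orthogonal to $e_1,\dots,e_D$. Take orthonormal coordinates adapted to $\mathsf E^\perp\oplus\mathsf E$, and split multi-indices accordingly as $\alpha=(\alpha',\alpha'')$. Define

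$$\mathcal I=\{\alpha:\ |\alpha'|\le\delta^{-2},\ |\alpha''|\le k\}\ \text{ if }d\le\delta^{-2},\qquad \mathcal I=\{0\}\ \text{ otherwise}.$$

**Lemma V.4.** *We have $\log|\mathcal I|\le C\Lambda$. Every $h=h_w$, $w\in\mathcal W$, satisfies $\|h-\sum_{\alpha\in\mathcal I}h_\alpha H_\alpha\|_2\le C\delta$.*

*Proof.* Let $R=1/\delta$. Set $w_1(t,x,\cdot)$ to zero wherever $r(t,x)>R$, and call the new solution $u^R$. Since $\|\mathbf 1_{\{r(s,\cdot)>R\}}\|\le\rho(s)/R$,

$$\|u(t)-u^R(t)\|\le\int_0^t\rho\,\big(\|u-u^R\|+\delta\big)\,\mathrm ds.$$

The output therefore changes by at most $C\delta$, and we may assume $r\le R$.

The Lipschitz bound gives $\sum_\alpha|\alpha|h_\alpha^2\le C/d$. This settles the case $d>\delta^{-2}$. In the other case, it bounds the norm of the part with $|\alpha'|>\delta^{-2}$ by $C\delta$. By Lemmas V.2 and V.3, the part with $|\alpha''|>k$ has norm at most $C\nu^{-1/4}d^{-1}k^{-5/4}\le C\delta$.

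It remains to count for $d\le\delta^{-2}$. We have $|\mathcal I|\le(1+\delta^{-2})^D\binom{d+k}k$, and $D\log(1+\delta^{-2})\le\Lambda$ for small $\delta$. If $k=2$, the binomial coefficient is polynomial in $1/\delta$. Otherwise $k\le2\Lambda^{9/5}d^{-4/5}$. The inequality $\log(1+x)\le x^p/p$ for $0<p\le1$ then gives

$$\log\binom{d+k}k\le d\log\Big(1+\frac kd\Big)+k\log\Big(1+\frac dk\Big)\le Cd^{4/9}k^{5/9}\le C\Lambda.\qquad\square$$

## VI. Lower bounds

### A. Reading the input

Let $u^0$ be the solution for $w_1=0$. Then

$$u^0(t)+1=S_tU\xi+\beta_t,\qquad \beta_t=1-S_t1+\tfrac12\int_0^tS_s1\,\mathrm ds.$$

Put $\tau=\min\{T/2,\ 1/(200\nu d^2)\}$. At times of order $\tau$, the whole input is still readable, and the boundary layer $\beta_t$ supplies a bias.

**Lemma VI.1.** *For $t\in[\tau,2\tau]$ there is a linear map $a_t:\mathbb R^{d+1}\to L_2(I)$, continuous in $t$, such that*

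$$\langle a_t(\theta,b),u^0(t)+1\rangle=\theta\cdot\xi+b,\qquad \|a_t(\theta,b)\|\le C_\nu\sqrt d\,(|\theta|+|b|).$$

*For large $d$, the constant does not depend on $\nu$. If $\theta_j=\theta_{d+1-j}$ for all $j$, then $a_t(\theta,b)$ is symmetric.*

*Proof.* For large $d$ we have $\nu t\asymp d^{-2}$ and $t\le d^{-1/2}$, and we give the proof in this case. For the remaining $d$, these relations hold up to factors depending on $\nu$, and the same proof applies.

Given $\eta\in\mathbb R^d$, let $p=|\sin(\pi dx)|\,U\eta\in H^1_0(I)$. Then

$$\|p\|=\|U\eta\|/\sqrt2,\qquad \|p'\|=\pi d\|p\|,\qquad \langle p,U\eta\rangle=\tfrac2\pi\|U\eta\|^2.$$

Also $\|S_tp-p\|\le\sqrt{\nu t}\,\|p'\|\le\frac\pi{10}\|p\|$. Hence

$$\|S_tU\eta\|\ge\frac{\langle U\eta,S_tp\rangle}{\|p\|}\ge\frac12\|U\eta\|=\frac{|\eta|}{2\sqrt d}.\tag{VI.1}$$

Since $|\langle1,e_j\rangle|\le1/j$, the sine expansion gives

$$\|\beta_t\|\le C(\nu t)^{1/4}+t\le Cd^{-1/2},\qquad \|\partial_x\beta_t\|\le C(\nu t)^{-1/4}\le C\sqrt d.$$

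Let $S_tU\eta$ be the orthogonal projection of $\beta_t$ onto the range of $S_tU$, and let $v=\beta_t-S_tU\eta$. By (VI.1), $\|U\eta\|\le Cd^{-1/2}$. Then (II.1) gives $\|v'\|\le C\sqrt d$. As $v(0)=1$,

$$1\le\|v\|^2+2\|v\|\|v'\|\le C\sqrt d\,\|v\|.$$

Thus $\beta_t$ is at distance at least $cd^{-1/2}$ from that range.

Define $M_t(\eta,b)=S_tU\eta+b\beta_t$. The distance bound gives $|b|\le C\sqrt d\,\|M_t(\eta,b)\|$. By (VI.1) and $\|\beta_t\|\le Cd^{-1/2}$, the same bound holds for $|\eta|$. Hence $a_t=M_t(M_t^*M_t)^{-1}$ has norm at most $C\sqrt d$. It satisfies the required identity because $u^0(t)+1=M_t(\xi,1)$. The symmetry follows because $M_t$ intertwines reversal of the coordinates of $\eta$ with reflection of $I$. $\square$

### B. An almost orthogonal family of networks

Fix a real Schwartz function $A$ with $\int|A|=1$ and Fourier support in $\{1\le|\omega|\le2\}$. Put

$$\Psi(z)=\int\bar\phi(z-b)A(b)\,\mathrm db.$$

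We have $\Psi'=\phi'*A$, and $\Psi$ vanishes at infinity because $\int A=0$. The Fourier transform $\pi\omega/\sinh(\pi\omega)$ of $\phi'$ has no zero. Hence $\Psi$ is a nonzero Schwartz function with the same Fourier support as $A$.

**Lemma VI.2.** *For large $d$, there are a linear function $f_0$ with $\|f_0\|_2\le B/\sqrt d$ and a number $K\asymp\nu^{-1/4}d^{-2}$ with the following property. For every unit vector $\theta$ with $\theta_j=\theta_{d+1-j}$, some $w\in\mathcal W$ satisfies*

$$h_w(\xi)=f_0(\xi)+K\,\Psi(\sqrt d\,\theta\cdot\xi)\qquad\text{for all }\xi.$$

*Proof.* Let $l=\sqrt\nu/2$. Let $w_0$ be antisymmetric, equal to $Bl^{-1/2}\sin(\pi x/l)$ on $(0,l)$, and zero on $(l,1/2)$. Then $\|w_0\|=B$. Since $S_sw_0$ vanishes at $1/2$, the maximum principle gives

$$e^{-4\pi^2s}w_0\le S_sw_0\le Bl^{-1/2}\quad\text{on }(0,l).$$

Thus $S_{T-t}w_0\asymp\nu^{-1/4}$ on $I_*=(l/4,3l/4)$, and $Z_t=\int_{I_*}S_{T-t}w_0\,\mathrm dx\asymp\nu^{1/4}$.

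Let $b(t,\cdot)$ be the increasing map that carries the probability measure $Z_t^{-1}S_{T-t}w_0\,\mathrm dx$ on $I_*$ to $|A(b)|\,\mathrm db$. Then $\int_{I_*}b(t,x)^2\,\mathrm dx\le C\sqrt\nu$.

Put $\kappa=c_1\nu^{-1/2}d^{-2}$. For $t\in[\tau,\tau+\kappa]$ and $x\in I_*$, define

$$w_1(t,x,\cdot)=-w_1(t,1-x,\cdot)=\operatorname{sgn}A(b(t,x))\;a_t\big(\sqrt d\,\theta,-b(t,x)\big),$$

and let $w_1=0$ elsewhere. Lemma VI.1 gives $\|w_1\|^2_{L_2(\mathcal H_T)}\le C\kappa\sqrt\nu\,d^2=Cc_1$. We choose $c_1$, depending only on $T$ and $B$, so that $\kappa\le\tau$ and $w\in\mathcal W$.

Let $z^0(t,x)=\langle w_1(t,x,\cdot),u^0(t)+1\rangle$. The function $\int_0^tS_{t-s}\bar\phi(z^0(s))\,\mathrm ds$ is antisymmetric, whereas every $w_1(t,x,\cdot)$ is symmetric. Adding this function to $u^0$ therefore leaves $z^0$ unchanged, and so produces the solution of (IV.1). Pairing with $w_0$ gives

$$h_w(\xi)=\langle w_0,S_TU\xi\rangle+2\Big(\int_\tau^{\tau+\kappa}Z_t\,\mathrm dt\Big)\Psi(\sqrt d\,\theta\cdot\xi).\qquad\square$$

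The vectors with $\theta_j=\theta_{d+1-j}$ and $\sum_j\theta_j=0$ form a space of dimension at least $d/2-1$. For large $d$, the standard packing bound provides unit vectors $\theta^1,\dots,\theta^M$ in it with $|\theta^i\cdot\theta^j|\le1/2$ for $i\ne j$, where $e^{cd}\le M\le e^{d/4}$.

Since $\|\Psi(\sqrt d\,\theta^i\cdot\xi)\|_2\asymp d^{-1/4}$, the networks of Lemma VI.2 can be written as

$$f_0+\Delta g_i,\qquad \|g_i\|_2=1,\qquad \Delta\asymp\nu^{-1/4}d^{-9/4}.\tag{VI.2}$$

For $i\ne j$ and $|\omega|,|\omega'|\ge1$, we have $|\omega\theta^i+\omega'\theta^j|\ge1$. Fourier inversion then gives

$$|(g_i,g_j)|\le C\sqrt d\iint|\hat\Psi(\omega)\hat\Psi(\omega')|\,e^{-d|\omega\theta^i+\omega'\theta^j|^2/2}\,\mathrm d\omega\,\mathrm d\omega'\le C\sqrt d\,e^{-d/2}\le\frac1{2M}.\tag{VI.3}$$

### C. Information in one query

**Lemma VI.3.** *Let the input have a law $\mu$ such that*

$$\int|\xi|^2\,\mathrm d\mu\le8d,\qquad \|f_0\|_\mu\le\tfrac14,\qquad |(g_i,g_j)_\mu-\delta_{ij}|\le1/M,$$

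*where the subscript refers to $L_2(\mu)$. Let $0<s\le1/2$, and let $J_i(q)$ be the value of an extended query $q$ for the label $y=f_0+sg_i$. Suppose that a method makes $Q$ queries and, for each $i$, outputs $\hat q$ with $J_i(\hat q)\le s^2-\varepsilon$ with probability at least $2/3$. Then $L(Q/\sigma^2+\varepsilon^{-2})\ge cM$.*

*Proof.* The Gram matrix has norm at most $2$, so $\sum_i(F,g_i)_\mu^2\le2\|F\|_\mu^2$. This also holds for $L_2(I)$-valued $F$, coordinate by coordinate.

Let $J_0(q)$ be $s^2$ plus the value of $q$ for the label $f_0$. We claim that

$$\sum_i|J_i(q)-J_0(q)|^2\le CL.\tag{VI.4}$$

For type (a), the difference is

$$s^2(\|g_i\|_\mu^2-1)+2s(f_0,g_i)_\mu-2s\langle w_0,E_\mu[g_iu(T)]\rangle.$$

By (IV.2), the sum of squares is at most $C$, even if each term is first maximized over $\|w_0\|\le B$. This covers type (b) as well.

For type (c), let $\Pi$ be the projection onto $V$. The difference is

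$$s^2(\|g_i\|_\mu^2-1)+2s(f_0-\Pi f_0,g_i)_\mu-s^2\|\Pi g_i\|_\mu^2.$$

Since $\|\Pi g_i\|_\mu^2\le2$ and $\sum_i\|\Pi g_i\|_\mu^2\le2L$, the claim follows.

Let $\mathbb P_i$ be the law of the whole run when the answers are generated from $J_i$, for $0\le i\le M$. The chain rule for relative entropy and (VI.4) give

$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le CLQ/\sigma^2.$$

Because $J_0\ge s^2$, (VI.4) also shows that any one output succeeds for at most $CL/\varepsilon^2$ indices. Averaging over $i$ and using Pinsker's inequality, we obtain

$$\frac23\le\frac{CL}{M\varepsilon^2}+\Big(\frac{CLQ}{M\sigma^2}\Big)^{1/2}.\qquad\square$$

### D. Proof of Theorem IV.2

By (VI.3), $\mu=\gamma_d$ satisfies the assumptions of Lemma VI.3 for large $d$. So does the empirical measure of $m\ge e^d$ independent Gaussian inputs, with positive probability. Indeed, Markov's inequality gives each of the first two assumptions with probability at least $7/8$. Since $|g_ig_j|\le C\sqrt d$, Hoeffding's inequality shows that the third fails with probability at most $2M^2\exp(-cm/(dM^2))$, which tends to zero.

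For $\mathcal P_d$, take $s=1/2$ and $d=\lfloor c_2\Lambda(\varepsilon)\rfloor$. For $\mathcal P_d^*$, take $s=\Delta$ and $d=\lfloor c_2\Lambda(\sqrt\varepsilon)\rfloor$. By (VI.2), a suitable $c_2$ depending only on $T$ and $B$ gives $s\Delta\ge3\varepsilon$ in both cases. For small $\varepsilon$, we also have $\Delta\le s\le1/2$ and $1/M\le\varepsilon$, and the labels $f_0+sg_i$ belong to the required class.

The $i$-th network in (VI.2) has risk

$$(s-\Delta)^2\|g_i\|_\mu^2\le s^2-s\Delta+1/M\le s^2-2\varepsilon.$$

Lemma VI.3 therefore applies to every $\varepsilon$-accurate method. It gives $L(1+Q/\sigma^2)\ge c\varepsilon^2M\ge e^{cd}$. $\square$

With $L=1$, this proves the lower bounds of Theorem IV.1. With $Q=0$ and $\varepsilon=\delta^2$ on $\mathcal P_d^*$, it proves the lower bound of Theorem IV.3. Lemma V.4, with $\delta$ rescaled by a constant, gives the upper bound of Theorem IV.3.

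### E. Proof of Proposition IV.4

Let $p$ take the values $\pm1$ on an interval of length $c_3d^{-2}$ inside $(0,1/d)$, have mean zero, and vanish elsewhere. Put

$$w_0=Bp/\|p\|,\qquad w_1(t,x,\cdot)=p(x)\,d^{3/2}U\theta^i.$$

These weights are admissible for $c_3=\min(1,B^2/T)$. The function $p$ is orthogonal to the range of $U$, and $U\theta^i$ is orthogonal to constants. Hence the output is exactly

$$h=BT\sqrt{c_3}\;d^{-1}\,\bar\phi(\sqrt d\,\theta^i\cdot\xi).$$

The correlation of $\Psi$ with the translates of $\bar\phi$ is not identically zero, because the Fourier transform of $\phi'$ has no zero. Replace $\Psi$ by a translate of $\pm\Psi$ with $\int\bar\phi\,\Psi>0$. This preserves (VI.3), and it gives $(h,g_i)\ge cd^{-5/4}$ for large $d$.

For the label $g_i/2$, the risk of $h$ is at most $\frac14-cd^{-5/4}+Cd^{-2}$. This is at most $\frac14-2\varepsilon$ for a suitable $d\asymp\varepsilon^{-4/5}$. Apply Lemma VI.3, whose proof does not use $\nu>0$, with $f_0=0$ and $s=1/2$. $\square$

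## VII. Upper bounds

Lemma V.4 reduces training to the estimation of $e^{C\Lambda}$ correlations. We now obtain them from values of $J$ on $\mathcal W$.

### A. Correlations from loss values

**Lemma VII.1.** *Let $F$ be real with $\|F\|_{\mathcal B}<\infty$, and let $0<\eta_0<1$. On $\mathcal P_d$, one can estimate $E[yF]$ with mean absolute error at most $\eta_0$ from*

$$(1+\sigma^2)\big(C_\nu d\,(1+\|F\|_{\mathcal B})/\eta_0\big)^C$$

*queries.*

*Proof.* Let $\mathcal K$ be the convex hull of $\{h_w:w\in\mathcal W\}$, which is a symmetric set. We have

$$J(-w_0,w_1)-J(w_0,w_1)=4E[yh_w].$$

Given $G\in\Gamma\mathcal K$, draw $w$ according to the coefficients of its convex combination. Two queries then give an unbiased estimate of $E[yG]$ with variance at most $C(1+\sigma^2)\Gamma^2$. Since $|E[y(F-G)]|\le\|F-G\|_2$, it suffices to approximate $F$ by such a $G$.

Let $0<\eta<1$ and $|\omega|,|b|\le2/\eta$. Put $\kappa=c_\nu\eta^3d^{-2}$. Let $w_1(t,x,\cdot)=a_t(\omega,b)$ for $t\in[\tau,\tau+\kappa]$ and all $x$, and let $w_1=0$ at other times. For a suitable $c_\nu$, we have $\kappa\le\tau$, the kernel is admissible, and $\kappa\|a_t(\omega,b)\|\le\eta^2$.

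Since $\|u-u^0\|\le\kappa$, we have $|z(t)-\omega\cdot\xi-b|\le\eta^2$ on this time interval. Moreover,

$$h_{(Be_1,w_1)}-h_{(Be_1,0)}=B\langle e_1,1\rangle\int_\tau^{\tau+\kappa}e^{-\lambda_1(T-t)}\bar\phi(z(t))\,\mathrm dt.$$

Thus $\bar\phi(\omega\cdot\xi+b)$ is within distance $\eta^2$ of $C_\nu d^2\eta^{-3}\mathcal K$.

The positive function $\psi(z)=\bar\phi(z+1)-\bar\phi(z-1)$ satisfies

$$\int\psi(z-b)\cos(b+\varphi)\,\mathrm db=\frac{2\pi\sin1}{\sinh\pi}\cos(z+\varphi).$$

Restricting the integral to $|b|\le1/\eta$ changes it by at most $C\eta(1+|z|)$. Hence, for $|\omega|\le1/\eta$, the function $\cos(\omega\cdot\xi+\varphi)$ is within distance $C\eta(1+|\omega|)$ of $C_\nu d^2\eta^{-4}\mathcal K$. For $|\omega|>1/\eta$, the same holds because $0\in\mathcal K$.

Integrating over $\hat F$, we find that $F$ is within distance $C\eta\|F\|_{\mathcal B}$ of $C_\nu d^2\eta^{-4}\|F\|_{\mathcal B}\,\mathcal K$. Take $\eta=c\eta_0/(1+\|F\|_{\mathcal B})$ and average independent estimates. $\square$

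### B. Cutting off the polynomials

We keep the notation of Section V-C.

**Lemma VII.2.** *There are real functions $\tilde H_\alpha$, $\alpha\in\mathcal I$, with $\|\tilde H_\alpha\|_{\mathcal B}\le e^{C\Lambda}$, such that every $h=h_w$, $w\in\mathcal W$, satisfies*

$$\Big\|h-\sum_{\alpha\in\mathcal I}h_\alpha\tilde H_\alpha\Big\|_2\le C\delta.$$

*Proof.* If $d>\delta^{-2}$, take $\tilde H_0=1$. Otherwise, let $\ell=\lceil C_1\Lambda\rceil$ with $C_1\ge2$ to be chosen, and let $n=30\ell$. For a set $P$ of at most $\ell$ coordinates, define

$$G_P=e^{-|\xi_P|^2/(4n)},\qquad \zeta_P=\sum_{j=n}^{2n}\binom{2n}jG_P^{\,j}(1-G_P)^{2n-j}.$$

Then $0\le\zeta_P\le1$ and $1-\zeta_P\le4^n(1-G_P)^n\le(|\xi_P|^2/n)^n$. It follows that $1-\zeta_P\le(|\xi_P|^2/n)^\ell$.

For a polynomial $p$ in $\xi_P$, the identity $\xi_i=\partial_i+\partial_i^*$ gives

$$\sum_{i\in P}\|\xi_ip\|_2^2\le(4\deg p+2|P|)\|p\|_2^2.$$

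Iterating $\ell$ times, we obtain

$$E[(1-\zeta_P)p^2]\le3^{-\ell}\|p\|_2^2\qquad(\deg p\le\ell).\tag{VII.1}$$

If $d\le\Lambda$, let $P_*$ consist of all coordinates. Otherwise, let it consist of the coordinates of $\mathsf E^\perp$. In that case $D\le\Lambda$ and $k\le2\Lambda$. Put

$$P_\alpha=\operatorname{supp}\alpha\setminus P_*,\qquad \tilde H_\alpha=H_\alpha\,\zeta_{P_*}\zeta_{P_\alpha}.$$

In both cases $|P_*|$, $|P_\alpha|$ and the degree of $H_\alpha$ in the variables $P_\alpha$ are at most $\ell$.

By (IV.2), $\|h\|_4\le C$. By Lemma V.4 and (VII.1), the error in the statement is at most

$$\|(1-\zeta_{P_*})h\|_2+C\delta+\sum_{\alpha\in\mathcal I}|h_\alpha|\,\|(1-\zeta_{P_\alpha})H_\alpha\|_2\le C\big(3^{-\ell/4}+\delta+|\mathcal I|3^{-\ell/2}\big).$$

This is at most $C\delta$ for a suitable $C_1$ depending only on $T$ and $B$.

It remains to bound the norm. Since $\|G_P\|_{\mathcal B}\le2$, the function $\zeta_P$ is $e^{-|\xi_P|^2/4}$ times a function of $\mathcal B$-norm at most $12^n$. In one variable, the recurrence for Hermite functions gives

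$$\|H_je^{-x^2/4}\|_{\mathcal B}\le C\|H_je^{-x^2/4}\|_{H^2(\mathbb R)}\le C(1+j).$$

The set $\mathcal I$ is downward closed, so $\prod_i(1+\alpha_i)\le|\mathcal I|$. Hence $\|\tilde H_\alpha\|_{\mathcal B}\le12^{2n}C^{2\ell}|\mathcal I|\le e^{C\Lambda}$. $\square$

### C. Proof of Theorem IV.1

Only the upper bounds remain. We first construct estimates $\hat y_\alpha$ with

$$E\sum_{\alpha\in\mathcal I}\big|\hat y_\alpha-E[y\tilde H_\alpha]\big|\le2\delta.\tag{VII.2}$$

If $d\le\delta^{-2}$, apply Lemma VII.1 to each $\tilde H_\alpha$ with $\eta_0=\delta/|\mathcal I|$.

If $d>\delta^{-2}$, only $Ey$ is needed. We have $h_{(Be_j,0)}=B(b_j+e^{-\lambda_jT}\langle e_j,U\xi\rangle)$, where

$$b_j=\langle e_j,1\rangle\Big(\frac{1-e^{-\lambda_jT}}{2\lambda_j}-e^{-\lambda_jT}\Big).$$

Fix an odd $j$, independent of $d$, so large that $b_j\ge e^{-\lambda_jT}$. Then $\|h_{(Be_j,0)}/(Bb_j)-1\|_2\le\delta$. Thus $C_\nu(1+\sigma^2)\delta^{-2}$ queries at $(\pm Be_j,0)$ give (VII.2).

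In both cases, $e^{C\Lambda}$ queries suffice once $\delta$ is small in terms of $T,B,\nu,\sigma$. With probability at least $2/3$, the sum in (VII.2) is at most $6\delta$. We work on this event.

On $\mathcal P_d$, output a minimizer, up to $\delta$, of the known function

$$\hat J(w)=\|h_w\|_2^2-2\sum_{\alpha\in\mathcal I}(h_w,H_\alpha)\,\hat y_\alpha.$$

By Lemma VII.2, $|\hat J+Ey^2-J|\le C\delta$ on $\mathcal W$. The excess risk is therefore at most $C\delta$, and we take $\delta=c\varepsilon$.

On $\mathcal P_d^*$, output a minimizer $\hat w$, up to $\delta$, of $\sum_{\alpha\in\mathcal I}|(h_w,\tilde H_\alpha)-\hat y_\alpha|$. Then $F=h_{\hat w}-h_{w^*}$ satisfies $\sum_{\alpha\in\mathcal I}|(F,\tilde H_\alpha)|\le13\delta$. By Lemma VII.2,

$$\|F\|_2^2=\Big(F,\ F-\sum_{\alpha\in\mathcal I}F_\alpha\tilde H_\alpha\Big)+\sum_{\alpha\in\mathcal I}F_\alpha\,(F,\tilde H_\alpha)\le C\delta\|F\|_2.$$

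The excess risk is $\|F\|_2^2\le C\delta^2$, and we take $\delta=c\sqrt\varepsilon$. $\square$

## VIII. Conclusion

For Gaussian inputs and noisy risk evaluations, we determined the worst-case cost of black-box training of the PDE-based network, up to a constant in the exponent. No acquisition function or evolutionary strategy makes this cost polynomial in $1/\varepsilon$. Diffusion does reduce it: the power of $1/\varepsilon$ in the exponent falls from at least $4/5$ to exactly $4/9$.

The lower bounds do not cover exact evaluations or training sets of moderate size, so they do not conflict with the experiments in [1]. The upper bounds count queries rather than running time, and they are attained by a method built for the purpose. It remains open whether expected improvement attains them, and what the exponent is for arbitrary bounded input distributions.
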